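# Exact Convergence Rates for Interpretable Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision trees give stopping rules that a person can read, and they can be fitted to observed trajectories by sample average approximation (SAA). Ciocan and Mišić proved that the sample values of tree policies converge uniformly to their true values, at fixed depth and under boundedness and smoothness assumptions. In this paper, we determine the error of this convergence to first order, including the constant. For $K$ splits, $n$ state variables, $T$ periods and $\Omega$ trajectories, put $\alpha=K\log(nT)/\Omega$. As $nT\to\infty$, the worst-case expected error is $(1+o(1))\psi(\alpha)$, uniformly in $K$ and $\Omega$, where $\psi$ is explicit and $\psi(\alpha)\sim\sqrt{\alpha/2}$ near zero. For long horizons, the same quantity is the minimax regret among procedures that return such a tree, and SAA attains it. We also find the exact error for each individual problem whose state consists of a signal and many noise variables. Finally, for a fixed process, we remove the boundedness and smoothness assumptions and show that the sharp condition on the depth $d$ is $2^d=o(\Omega)$.

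## 1. Introduction

In an optimal stopping problem, a decision maker watches a random process and picks one moment at which to collect a reward. Ciocan and Mišić (2022) proposed making this choice with a binary tree, selected to maximize the average reward over a sample of trajectories. Their Theorem 1 justifies the proposal: for a fixed process and a fixed depth, sample values converge to true values almost surely and uniformly over trees. It assumes a bounded state space, bounded rewards and smooth marginal distributions.

That theorem does not quantify the effect of three features that matter in practice:

1. **Depth.** Near-optimal trees may have to be deep, yet the same authors show that convergence fails when depth is unrestricted.
2. **Dimension.** Their experiments include up to a thousand assets, with as few as a thousand trajectories.
3. **Horizon.** A tree is queried in every period, so each trajectory offers many opportunities to overfit.

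Our contributions are as follows.

1. **Exact worst-case error.** We bound the uniform error for every process and every tree size. The bound is attained up to a factor $1+o(1)$ as $nT\to\infty$, for all tree sizes and sample sizes at once. As $T\to\infty$, no method of selecting a tree improves on the worst-case regret of SAA, even in the constant (Theorem 1).
2. **The sharp depth condition.** For a fixed process with integrable rewards, convergence holds whenever $2^d=o(\Omega)$. Under the original assumptions, this condition is necessary for every nontrivial problem (Corollary 1).
3. **Exact error for individual problems.** When many state variables are noise, the error in the convergent regime is asymptotic to $\sigma\sqrt{2K\log n/\Omega}$. Here $\sigma^2$ is the largest reward variance that a policy can create by randomizing. Outside that regime, we identify the limit of the set of all pairs of true and sample values (Theorem 2).

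Section 2 reviews related work, and Section 3 states the model and the results. Section 4 describes the tree construction behind Theorem 2. Section 5 treats an example, and Section 6 concludes. All proofs are in the electronic companion.

## 2. Literature review

Three lines of work bear on our results.

**Sample-based optimal stopping.** Building on Kearns et al. (1999), Goel et al. (2017) give a sample size of order $\mathrm{VC}\cdot\log T/\epsilon^2$ for uniform accuracy $\epsilon$ over a class of stopping policies. Belomestny (2011) obtains rates for SAA under bracketing conditions. Guan and Mišić (2022) prove Rademacher bounds for randomized policies, and Nguyen et al. (2026) prove rates for general SAA problems without smoothness. At the other extreme, very rich policy classes attain the clairvoyant value in sample (Reppen and Soner 2020, Ciocan and Mišić 2022; see also Wu and Rus 2026). These results do not identify the leading term of the error for trees.

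**Statistical theory of trees.** Leboeuf et al. (2020) bound the VC dimension of trees by $O(K\log(Kn))$. Together with Goel et al. (2017), this gives a complexity term of order $K\log(Kn)\log T$. Xu et al. (2026) prove oracle inequalities for optimal regression and classification trees. Their partition count, applied to the $T\Omega$ sampled states, gives order $K\log(nT\Omega)$. We replace both terms by $K\log(nT)$ and find the exact constant. Tan et al. (2021) apply rate-distortion theory to the bias of trees, which is a different question.

**Information theory.** Our function $\psi$ is the inverse of Vajda's sharp form of Pinsker's inequality (see Fedotov et al. 2003). Bounding selection bias by information follows Russo and Zou (2016). Our lower bounds borrow several standard ideas: Shannon's random coding, the change-of-measure proof of the strong converse, simulation by rejection sampling (Harsha et al. 2010), successive refinement (Equitz and Cover 1991), and the coupling inequality of Marton (1986). What is specific to our setting is showing that a split of a stopping tree can carry $\log(nT)$ nats about the sample and, to first order, no more.

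## 3. Problem definition

We introduce the model in Section 3.1, treat the worst case in Section 3.2, and treat individual problems in Section 3.3. Logarithms are natural, and $[N]=\{1,\dots,N\}$.

### 3.1. Optimal stopping model and tree policies

The states $\mathbf x(1),\dots,\mathbf x(T)\in\mathbb R^n$ have an arbitrary joint law. The starting state may be fixed or random. Stopping in period $t$ pays $g_t=g(t,\mathbf x(t))$, where $g$ is Borel and includes any discounting. Never stopping pays $g_\infty=0$. Except in Corollary 1, we use the following normalization.

**Assumption 1.** $0\le g\le1$.

A tree policy $\pi$ routes the current state through splits of the form $x_v\le\theta$, moving left when the inequality holds, until it reaches a leaf labeled **stop** or **go**. Let $\tau_\pi$ be the first period in which it stops. Write $\hat{\mathbb E}$ for the average over $\Omega$ independent trajectories, and set
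$$f_\pi=g_{\tau_\pi},\qquad J^\pi=\mathbb Ef_\pi,\qquad \hat J^\pi=\hat{\mathbb E}f_\pi .$$

Let $\Pi_K$ be the class of trees with at most $K$ splits, and $\Pi_{\rm tree}(d)$ the class of trees with depth at most $d$. Throughout, $\Pi$ denotes either class, with $K=2^d-1$ in the second case. Thus $\Pi\subseteq\Pi_K$. The SAA problem maximizes $\hat J^\pi$ over $\Pi$. Define
$$\Delta=\sup_{\pi\in\Pi}|\hat J^\pi-J^\pi|,\qquad L=\log(nT),\qquad \alpha=\frac{KL}{\Omega}.$$
Suprema over trees are measurable, since split points can be approximated from above by rationals.

### 3.2. Convergence of the tree policy SAA problem

Let $\mathrm{kl}(q\|p)$ be the relative entropy of Bernoulli$(q)$ with respect to Bernoulli$(p)$, and define
$$\psi(a)=\max\{q-p:\ 0\le p\le q\le1,\ \mathrm{kl}(q\|p)\le a\}.$$
This function is nondecreasing, and it is concave because kl is jointly convex. Pinsker's inequality and the choices $q=1/2$ and $q=1$ give
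$$\max\left\{\tfrac12\sqrt{1-e^{-2a}},\ 1-e^{-a}\right\}\le\psi(a)\le\sqrt{a/2}. \tag{1}$$

**Theorem 1.** *There is a universal constant $C$ such that the following hold for all $n,K,\Omega\ge1$ and $T\ge3$.*

*(i) For every process and reward,*
$$\mathbb E\Delta\le\Big(1+\frac{C\log(2L)}{L}\Big)\psi(\alpha).$$

*(ii) For some process and reward,*
$$\mathbb E\Delta\ge(1-CL^{-1/9})\,\psi(\alpha).$$

*(iii) For every procedure that maps the sample and the reward function to a policy $\hat\pi\in\Pi$, there are a process and a reward with*
$$\sup_{\pi\in\Pi}J^\pi-\mathbb EJ^{\hat\pi}\ge(1-CL^{-1/9}-CT^{-1/2})\,\psi(\alpha).$$

*The processes in (ii) and (iii) start at a fixed state, stay in $[0,1]^n$, and have bounded densities for $t\ge2$.*

Three remarks help to interpret the theorem.

(a) If $nT\to\infty$ and $\alpha\to0$, the worst-case error at depth $d$, fixed or growing, is
$$(1+o(1))\sqrt{\frac{(2^d-1)\log(nT)}{2\Omega}}.$$
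By the last sentence of the theorem, the regularity assumptions of Ciocan and Mišić do not reduce it.

(b) An SAA solution $\hat\pi$ satisfies $\mathbb E\hat J^{\hat\pi}\ge\sup_\Pi J^\pi$, so its expected regret is at most $\mathbb E\Delta$. Hence SAA is asymptotically minimax, with the exact constant, as $T\to\infty$.

(c) Changing one trajectory changes $\Delta$ by at most $1/\Omega$. McDiarmid's inequality therefore gives $\Pr(|\Delta-\mathbb E\Delta|>\epsilon)\le2e^{-2\Omega\epsilon^2}$.

For a fixed process, we obtain a sharp form of the original convergence theorem.

**Corollary 1.** *Fix any process and any real-valued reward with $\mathbb E\max_t|g_t|<\infty$. Let $\Pi=\Pi_{\rm tree}(d)$ with $d=d(\Omega)$. If $2^d/\Omega\to0$, then $\Delta\to0$ almost surely.*

*Conversely, suppose that Assumption 1 holds, the starting state is fixed, $x_1(t)$ has a continuous distribution for $t\ge2$, and some tree that continues in period 1 has positive value. Then $\Delta\to0$ in probability only if $2^d/\Omega\to0$.*

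### 3.3. Exact error for individual problems

We now fix an arbitrary stopping problem and append irrelevant variables to its state.

**Assumption 2.**

1. The state is $\mathbf x(t)=(\mathbf y(t),z_1(t),\dots,z_{n-k}(t))$ with $\mathbf y(t)\in\mathbb R^k$. The $z_j(t)$ are i.i.d. Uniform$(0,1)$ and independent of $Y=(\mathbf y(1),\dots,\mathbf y(T))$.
2. The reward depends only on $(t,\mathbf y(t))$ and is not almost surely zero in all periods. The period can be read from the state: $y_1(t)\in(t-1,t]$.
3. The horizon, the law of $Y$ and the reward are fixed, while $n\to\infty$ and $K\to\infty$ at arbitrary rates as $\Omega\to\infty$.
4. If $\Pi=\Pi_{\rm tree}(d)$, every coordinate of every $\mathbf y(t)$ has a continuous distribution.

A *randomized policy* is a Borel map $p:\mathbb R^k\to[0,1]$ giving the probability of stopping. Given $Y$, its stopping time has the law
$$\lambda^p_t=p(\mathbf y(t))\prod_{s<t}\big(1-p(\mathbf y(s))\big),\qquad \lambda^p_\infty=\prod_{s\le T}\big(1-p(\mathbf y(s))\big).$$
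A *rule* is any probability vector $q=(q_t(Y))_{t\in[T]\cup\{\infty\}}$. It may depend on the whole path. Put
$$V(q)=\mathbb E\sum_tq_tg_t,\qquad D(q\|p)=\mathbb E\sum_tq_t\log\frac{q_t}{\lambda_t^p}.$$
For $a\in[0,\infty]$, define
$$\mathcal R(a)=\text{closure of }\big\{(V(\lambda^p),V(q)):D(q\|p)\le a\big\},\qquad \Psi(a)=\max_{(u,v)\in\mathcal R(a)}|u-v|.$$
Finally, let
$$\sigma_p^2=\mathbb E\Big[\sum_t\lambda^p_tg_t^2-\Big(\sum_t\lambda_t^pg_t\Big)^2\Big],\qquad \sigma=\sup_p\sigma_p.$$
Taking $p\equiv1/2$ shows that $\sigma>0$.

**Theorem 2.** *Under Assumptions 1 and 2:*

*(i) $\Delta/\Psi(\alpha)\to1$ in probability. In particular, if $\alpha\to0$, then*
$$\Delta=(1+o_P(1))\,\sigma\sqrt{\frac{2K\log n}{\Omega}}.$$

*(ii) The Hausdorff distance between $\{(J^\pi,\hat J^\pi):\pi\in\Pi\}$ and $\mathcal R(\alpha)$ tends to zero almost surely.*

The constant $\sigma^2$ involves only the variance given the whole signal path. Variation of the conditional mean reward across paths does not contribute to first order.

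To describe the optimal SAA value, let $J^*=\sup_pV(\lambda^p)$ be the best value of a policy, and let $J^\dagger=\mathbb E\max_tg_t$ be the clairvoyant value. Put $\Phi(a)=\max\{v:(u,v)\in\mathcal R(a)\}$.

**Corollary 2.** *Under Assumptions 1 and 2, $\max_\Pi\hat J^\pi-\Phi(\alpha)\to0$ almost surely. If $J^\dagger>J^*$, the optimal SAA value tends to $J^*$ if and only if $\alpha\to0$. If $g_t$ almost surely has a unique maximizer in $[T]\cup\{\infty\}$, and $q^\dagger$ is the rule that selects it, then the optimal SAA value tends to $J^\dagger$ if and only if*
$$\liminf\alpha\ge\alpha^\dagger:=\min_pD(q^\dagger\|p).$$

## 4. Construction algorithm

The lower bounds in Theorem 2 require a tree that behaves like a given policy $p$ on new trajectories and like a given rule $q$ on the sample.

Call $p$ a *grid policy* if it takes values in $(0,1)$ and is constant on the cells of a finite grid of cuts $y_v\le c$. We require the grid to include the cuts $y_1\le t$ for $t\in[T-1]$. For such a policy, we build the tree in three layers.

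1. The top layer partitions the signal space into finitely many cells.
2. The middle layer uses $z_1$ to divide each cell into bins.
3. Below each bin we place a complete subtree of constant depth. Its split points are fixed in advance so that a new state stops with probability $p$. Its split variables are chosen from the top down, among the noise variables, so that the sample imitates $q$.

Each choice of a variable supplies about $L$ nats. To reach the exact constant, every split in a subtree must need the same amount of information. We arrange this by a topological argument.

**Proposition 1.** *Let Assumptions 1 and 2 hold, fix a grid policy $p$, and put $\eta=\min\{1,\sqrt\alpha\}$. Let $q$ be a rule, possibly depending on $\Omega$. Suppose that, for constants $c_0>0$ and $\gamma\in(0,1)$ and all large $\Omega$,*
$$|\log(q_t/\lambda_t^p)|\le c_0\eta\ \text{ for all }t,\qquad D(q\|p)\le(1-\gamma)\alpha.$$
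*Then, for large $\Omega$, there is a random tree $\hat\pi\in\Pi$ with $J^{\hat\pi}=V(\lambda^p)$ and $\mathbb E|\hat J^{\hat\pi}-V(q)|=o(\eta)$.*

## 5. Application to the one-dimensional uniform problem

Ciocan and Mišić demonstrate the failure of convergence with $T=3$ and independent Uniform$(0,1)$ rewards $X_t$. In this problem $J^*=89/128$, whereas unrestricted trees attain $J^\dagger=3/4$ in sample. Our results locate the transition once noise variables are present.

Take $\mathbf y(t)=(t-U_t,X_t)$ with independent uniform $U_t$. Given $X_t=x$, the maximum occurs at $t$ with probability $x^2$, and after $t$ with probability $(1-x^2)(3-t)/2$. Write
$$\phi(x)=x\log x,\qquad \mathcal H(a,b)=\phi(a+b)-\phi(a)-\phi(b).$$
Formula (8) of the companion gives
$$\alpha^\dagger=\int_0^1\Big[\mathcal H(x^2,1-x^2)+\mathcal H\Big(x^2,\frac{1-x^2}2\Big)\Big]dx=\frac43+\frac\pi6-\frac53\log2\approx0.702.$$

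Thus, as $n,d\to\infty$, the optimal SAA value tends to $89/128$ exactly when $2^d\log n/\Omega\to0$. It tends to $3/4$ exactly when the lower limit of this ratio is at least $\alpha^\dagger$. In between, it follows the curve $\Phi$.

## 6. Conclusion

The single parameter $K\log(nT)/\Omega$ determines the first-order error of SAA over tree policies, both in the worst case and for each problem covered by Assumption 2. Our exact constants require $nT\to\infty$, and finding the constant for a fixed process remains open. Two other natural questions concern serially dependent noise variables in Theorem 2, and procedures that may return a policy outside $\Pi$ in Theorem 1(iii).

---

# Electronic companion

## EC.1. Proofs and additional lemmas for Section 3.2

We first prove two lemmas for the upper bound and one for the lower bounds. In this section, $C$ denotes a universal constant that may change from line to line. By (1), $\psi(a)\ge\frac25\min\{1,\sqrt a\}$.

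**Lemma 1.** *For any process and any $\epsilon\in(0,1]$, the class $\Pi_K$ can be partitioned into at most $(90nT/\epsilon)^K$ blocks with the following property. Each block has an event $E$ of probability at most $\epsilon$, outside which all its policies have the same stopping time.*

*Proof.* Let $\nu=\sum_t\mathrm{Law}(\mathbf x(t))$ and $\delta=\epsilon/K$. Represent each policy by a tree with exactly $K$ splits, adding redundant splits if needed. We assign to each node $s$ a set $A_s$ of states that are certain to reach it, starting with $\mathbb R^n$ at the root.

At a split $s$ with query $x_v\le\theta$, put
$$F(u)=\nu(A_s\cap\{x_v\le u\}),\qquad i_s=\lfloor F(\theta)/\delta\rfloor.$$
Let $u_0=-\infty$ and $u_i=\inf\{u:F(u)\ge i\delta\}$ for $i\ge1$. Right continuity gives $u_{i_s}\le\theta<u_{i_s+1}$. Assign $A_s\cap\{x_v\le u_{i_s}\}$ to the left child $s^-$ and $A_s\cap\{x_v\ge u_{i_s+1}\}$ to the right child. The discarded part has $\nu$-measure at most $\delta$, and $i_s=\lfloor\nu(A_{s^-})/\delta\rfloor$.

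Group together the trees with the same topology, variables, actions and integers $(i_s)$. These data determine every $A_s$. Policies in a block therefore agree outside a set of $\nu$-measure at most $\epsilon$. Let $E$ be the event that the trajectory visits this set.

It remains to count the vectors $(i_s)$. For a node $e$, let $\mathrm{ch}(e)$ be the set of splits met by starting at $e$ and always moving right. The sets $A_{s^-}$ with $s\in\mathrm{ch}(e)$ are disjoint subsets of $A_e$. Hence
$$c_s:=i_s-\sum_{s'\in\mathrm{ch}(s^-)}i_{s'}\ge0.$$
The chains starting at the root and at the left children partition the splits, so
$$\sum_sc_s=\sum_{s\in\mathrm{ch}(\mathrm{root})}i_s\le KT/\epsilon.$$
The vector $(c_s)$ determines $(i_s)$, and it has at most $\binom{K+\lfloor KT/\epsilon\rfloor}{K}\le(2eT/\epsilon)^K$ possible values. There are at most $4^K$ topologies, $n^K$ choices of variables and $4^K$ choices of actions. Since $32e<90$, the lemma follows. ∎

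For $L\ge1$, apply Lemma 1 with $\epsilon=L^{-2}$. The number $N$ of blocks satisfies
$$1+\log(4N)\le K(L+2\log L+7). \tag{2}$$
Choose a *representative* in each block, and let $\pi^\circ$ be the representative of $\pi$. Then $|J^\pi-J^{\pi^\circ}|\le L^{-2}$.

**Lemma 2.** *Let $R=\sup_{\pi\in\Pi_K}|(\hat{\mathbb E}-\mathbb E)(f_\pi-f_{\pi^\circ})|$. Then $\mathbb ER\le C(\sqrt\alpha/L+\alpha)$. Moreover, $R\to0$ in probability if $L\to\infty$ and $\alpha$ stays bounded.*

*Proof.* We use Lemma 3.4.2 of van der Vaart and Wellner (1996). For a class of functions with $|f|\le1$ and $\mathbb Ef^2<\delta^2$, and with $L^2$ bracketing numbers $N_{[\,]}$, it gives
$$\mathbb E\sup_f|(\hat{\mathbb E}-\mathbb E)f|\le C\Big(\frac{\mathcal J}{\sqrt\Omega}+\frac{\mathcal J^2}{\delta^2\Omega}\Big),\qquad \mathcal J=\int_0^\delta\sqrt{1+\log N_{[\,]}(u)}\,du.$$
The functions $f_\pi-f_{\pi^\circ}$ qualify with $\delta=2/L$.

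Each block of Lemma 1 lies in a single bracket $[f_\pi1_{E^c},\,f_\pi1_{E^c}+1_E]$, whose $L^2$ size is at most $\sqrt\epsilon$. Thus $N_{[\,]}(u)\le N(90nT/u^2)^K$ for $u\le1$, and $\mathcal J\le C\delta\sqrt{KL}$. This proves the first claim.

For the second, $R\le L^{-2}+\max_E\hat{\mathbb E}1_E$, where the maximum is over the $N$ blocks. For fixed $u>0$, a union bound gives
$$\Pr\big(\max_E\hat{\mathbb E}1_E\ge u\big)\le N2^\Omega L^{-2u\Omega}.$$
This tends to zero because $\log N=O(\Omega)$. ∎

The next lemma says that choosing one of $M$ random splits can imitate a biased split that costs fewer than $\log M$ nats.

**Lemma 3.** *Let $(\chi_\omega,a_\omega)\in\{0,1\}\times(0,1)$, $\omega\in[\Omega]$, be i.i.d. and measurable with respect to a $\sigma$-field $\mathcal G$. Put $\mathcal A=\{\omega:\chi_\omega=1\}$ and let $m\ge\mathbb E|\mathcal A|$. Given $\mathcal G$, let $W_1,\dots,W_M\in\{0,1\}^{\mathcal A}$ have independent Bernoulli$(\theta)$ entries. Suppose that $|\log\frac{a_\omega}\theta|$ and $|\log\frac{1-a_\omega}{1-\theta}|$ are at most $\rho$ on $\mathcal A$, and that for some $\Gamma>0$,*
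$$\mathbb E\sum_{\omega\in\mathcal A}\mathrm{kl}(a_\omega\|\theta)\le\log(M-1)-2\Gamma.$$
*Using auxiliary randomness, one can choose $v\in[M]$ and $\xi\in\{0,1\}^{\mathcal A}$ so that, given $\mathcal G$, the $\xi_\omega$ are independent Bernoulli$(a_\omega)$, and the expected Hamming distance between $\xi$ and $W_v$ is at most*
$$\sqrt{m(1+\log M+\rho\sqrt m)}\,\Big(\frac{m\rho^2}{\Gamma^2}+e^{-\Gamma}\Big)^{1/4}.$$

*Proof.* Condition on $\mathcal G$. Let $P$ be the law of $W_1$ and $Q$ the required law of $\xi$. Put $\Lambda=\log(Q/P)$, $c=(M-1)e^{-\Gamma}$ and $G=\{\Lambda\le\log c\}$.

Accept each $W_j$ with $j<M$ independently, with probability $1_G(W_j)e^{\Lambda(W_j)}/c$. Also toss an independent coin with heads probability $Q(G)$. Declare success if the coin shows heads and some vector is accepted. In that case let $v$ be the first accepted index and set $\xi=W_v$, which has law $Q(\cdot\mid G)$. The failure probability $\delta$ satisfies
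$$Q(G^c)\le\delta\le Q(G^c)+Q(G)\exp\big(-Q(G)e^\Gamma\big)\le Q(G^c)+e^{-\Gamma}.$$

If $\delta>0$, then $Q'=[Q-(1-\delta)Q(\cdot\mid G)]/\delta$ is a probability measure with $Q'\le Q/\delta$. (Take $Q'=Q$ if $Q(G)=0$.) Consequently,
$$\mathrm{KL}(Q'\|P)\le\log(1/\delta)+\mathbb E_{Q'}\Lambda\le(1+\mathbb E_Q|\Lambda|)/\delta.$$
Since $P$ is a product measure, Marton's (1986) inequality couples $Q'$ and $P$ with expected Hamming distance at most $\sqrt{|\mathcal A|\,\mathrm{KL}(Q'\|P)}$. On failure, set $v=M$ and draw $\xi$ from this coupling given $W_M$. Overall, $\xi$ has law $Q$, and the conditional expected distance is at most
$$\sqrt{\delta\,|\mathcal A|\,(1+\mathbb E_Q|\Lambda|)}.$$

Now remove the conditioning. The variable $\Lambda(\xi)$ is a sum of $\Omega$ i.i.d. terms. Its mean lies in $[0,\log c-\Gamma]$, and its variance is at most $m\rho^2$. By Chebyshev's and Jensen's inequalities,
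$$\mathbb E\delta^2\le\mathbb E\delta\le m\rho^2/\Gamma^2+e^{-\Gamma},\qquad \big\|1+\mathbb E_Q|\Lambda|\big\|_2\le1+\log M+\rho\sqrt m.$$
Hölder's inequality with exponents $4,2,4$ completes the proof. ∎

### Proof of Theorem 1

**Part (i).** Take any $2N$ functions with values in $[0,1]$, and let $Z$ be the largest of their deviations $|(\hat{\mathbb E}-\mathbb E)f|$. The relative entropy form of Hoeffding's inequality gives
$$\Pr\Big(Z>\psi\Big(\frac{\log(4N)+u}\Omega\Big)\Big)\le e^{-u},\qquad u\ge0.$$
By the concavity of $\psi$ and (2),
$$\mathbb EZ\le\psi\Big(\frac{1+\log(4N)}\Omega\Big)\le\Big(1+\frac{2\log L+7}L\Big)\psi(\alpha). \tag{3}$$

If $\alpha\ge L^{-2}$, apply (3) to the endpoints of the $N$ brackets. Then $\Delta\le Z+L^{-2}$, and $L^{-2}\le C\psi(\alpha)/L$.

If $\alpha<L^{-2}$, apply (3) to the representatives. Then $\Delta\le Z+R$, and Lemma 2 gives $\mathbb ER\le C\sqrt\alpha/L\le C\psi(\alpha)/L$.

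**Construction for parts (ii) and (iii).** We may assume that $L$ exceeds any given constant. Put $\gamma=L^{-1/9}$ and $m=\Omega/K$. Take a pair attaining $\psi(\alpha)$ and mix it with $(1/2,1/2)$, giving the latter weight $\gamma$. The resulting $p,q\in[\gamma/2,1-\gamma/2]$ satisfy
$$q-p=(1-\gamma)\psi(\alpha),\qquad m\,\mathrm{kl}(q\|p)\le(1-\gamma)L.$$
Both $|\log\frac qp|$ and $|\log\frac{1-q}{1-p}|$ are at most $\rho=\sqrt{2\alpha}/\gamma$, and $m\rho^2=2L/\gamma^2$.

For an integer $b\in[2,T-1]$, let $H=\lfloor(T-1)/b\rfloor$ and $M=nH$, so that $e^L/(3b)\le M\le e^L$. Each trajectory independently draws:

- a uniform *group* $s\in[K]$;
- i.i.d. offsets $o_{v,j}\in\{0,\dots,b-1\}$ for $(v,j)\in[n]\times[H]$;
- i.i.d. variables $U_{v,t}$, uniform on $(0,1)$.

Put
$$\tau_{v,j}=2+(j-1)b+o_{v,j},\qquad w_v(t)=\frac{\#\{j:\tau_{v,j}\le t\}+U_{v,t}}{H+1}.$$
Let $e_s(w)=(s-1+w)/K$ for odd $s$, and $e_s(w)=(s-w)/K$ for even $s$. The process is $\mathbf x(1)=0$ and $x_v(t)=e_s(w_v(t))$ for $t\ge2$.

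Fix a topology with $K$ splits that is allowed in $\Pi$. Number its splits $1,\dots,K$ and its leaves $0,\dots,K$ from left to right, so that split $s$ lies between leaves $s-1$ and $s$. Label the odd leaves **stop** and the even leaves **go**. Given indices $i_s=(v_s,j_s)$, let split $s$ ask whether $x_{v_s}\le e_s(j_s/(H+1))$.

The starting state reaches leaf 0. A later state of group $s$ moves right at splits numbered below $s$ and left at splits numbered above $s$. It therefore ends in leaf $s-1$ or leaf $s$, as decided by split $s$. It follows that this tree stops trajectories of group $s$ at time $\tau_{i_s}$.

**Part (ii).** Take $b=2$, Bernoulli$(p)$ offsets, and reward $t\bmod2$ for $t\ge2$. The reward at $\tau_{v,j}$ is then $o_{v,j}$, so each tree above has true value $p$.

In each group, apply Lemma 3 to the $M$ vectors of sampled offsets, with $\theta=p$, $a_\omega=q$ and $\Gamma=\gamma L/4$. The expected Hamming distance is at most $C\sqrt{mL}\,(\gamma^4L)^{-1/4}$. Using the selected indices in the tree gives
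$$\mathbb E\Delta\ge(1-\gamma)\psi(\alpha)-C\sqrt\alpha\,L^{-5/36}.$$
If $\alpha\le\log L$, then $\sqrt\alpha\le C\psi(\alpha)\sqrt{\log L}$, and (ii) follows.

If $\alpha>\log L$, use the instance built for $\Omega'=\lceil KL/\log L\rceil\ge\Omega$. Its parameter $\alpha'$ lies in $[\frac12\log L,\log L]$, so $\psi(\alpha')\ge1-L^{-1/2}$ by (1). Moreover, $\mathbb E\Delta$ is nonincreasing in the sample size, because an empirical mean is the average of its leave-one-out means. Since $\psi(\alpha)\le1$, (ii) follows again.

**Part (iii).** Take $b=\min\{T-1,\lceil L\rceil\}$ and uniform offsets, and call the process above $\tilde{\mathbf x}$. An instance is specified by unknown indices $i_1,\dots,i_K$.

For a trajectory of group $s$, draw conditionally independent bits $R_2,\dots,R_T$, with mean $q$ at time $\tau_{i_s}$ and mean $p$ at all other times. Obtain $\mathbf x$ from $\tilde{\mathbf x}$ by overwriting the $h$th binary digit of $U_{1,t}$ with $R_t$. The reward function reads this digit from $x_1(t)$ and pays zero in period 1. It is the same in all instances. The tree with indices $(i_s)$ has value $q$.

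Now take any $\pi\in\Pi$. It routes $\mathbf x(t)$ and $\tilde{\mathbf x}(t)$ differently only if $U_{1,t}$ lies within $2^{-h}$ of one of $K$ values determined by $\pi$, the group and the offsets. Choose $h$ with $KT2^{1-h}\le\gamma\psi(\alpha)$. Let $r_{s,i}(\pi)$ be the probability, given group $s$, that $\pi$ stops $\tilde{\mathbf x}$ at $\tau_i$. This probability does not depend on the instance, and
$$J^\pi\le p+\frac{q-p}K\sum_sr_{s,i_s}(\pi)+\gamma\psi(\alpha). \tag{4}$$

Since $\Pr(\tau_i=\tau_{i'})\le1/b$ for $i\ne i'$, the list
$$\mathcal L_s(\pi)=\{i:r_{s,i}(\pi)>2/\sqrt b\}$$
has at most $\sqrt b$ members. Otherwise, Bonferroni's inequality applied to $\lceil\sqrt b\rceil$ of the corresponding events would give their union probability greater than $2-\binom{\lceil\sqrt b\rceil}2/b\ge1$.

Fix $s$ and the indices of the other groups. Let $P_i$ be the law of the sample when $i_s=i$, and let $P_0$ be its law when all bits of group $s$ have mean $p$. Under $P_i$, the variable $\log(dP_i/dP_0)$ has mean at most $(1-\gamma)L$ and variance at most $2L/\gamma^2$. Chebyshev's inequality and a change of measure give
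$$P_i\big(i\in\mathcal L_s(\hat\pi)\big)\le\frac8{\gamma^4L}+e^{(1-\gamma/2)L}P_0\big(i\in\mathcal L_s(\hat\pi)\big).$$
The average of the right side over $i$ is at most $8/(\gamma^4L)+3b^{3/2}e^{-\gamma L/2}\le C\gamma$.

Thus, for independent uniform indices, $\mathbb E\,r_{s,i_s}(\hat\pi)\le2/\sqrt b+C\gamma$. By (4), the regret averaged over instances is at least $(1-2/\sqrt b-C\gamma)\psi(\alpha)$. Some instance has at least this regret. ∎

### Proof of Corollary 1

We may assume $T\ge3$ by appending periods with zero reward. Suppose $2^d/\Omega\to0$. For bounded rewards, apply Theorem 1(i), remark (c) and the Borel–Cantelli lemma to the positive and negative parts.

In general, let $G=\max_t|g_t|$. Truncating the rewards at $\pm c$ changes $\Delta$ by at most $(\hat{\mathbb E}+\mathbb E)[G1_{G>c}]$. The strong law gives $\limsup\Delta\le2\mathbb E[G1_{G>c}]$ almost surely. Now let $c\to\infty$.

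For the converse, note that a tree can stop only at a state that the trajectory has not visited before. Hence there is a $t_0\ge2$ with $\mathbb E[g_{t_0}1_E]>0$, where $E$ is the event that $\mathbf x(t_0)$ differs from all earlier states.

Suppose $2^d/\Omega$ is bounded away from zero along a subsequence, and put $m=\min\{\Omega,2^{d-2n}\}$. Almost surely, the period-$t_0$ states of the first $m$ trajectories have distinct first coordinates and occur in no other trajectory. A balanced tree of depth $\lceil\log_2m\rceil$ separates them, and $2n$ further levels cut out a small box around each. Stop exactly in these boxes.

For small enough boxes, $J^\pi\le1/\Omega$, while each of the $m$ trajectories satisfying $E$ stops at $t_0$. Therefore
$$\mathbb E\Delta\ge\frac m\Omega\,\mathbb E[g_{t_0}1_E]-\frac1\Omega,$$
which stays away from zero. Since $\Delta\le1$, it does not tend to zero in probability. ∎

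## EC.2. Proof of Proposition 1

Constants may now depend on $T,k,p,c_0$ and $\gamma$. Let $\nu=\sum_t\mathrm{Law}(\mathbf y(t))$. Put $S_t=\sum_{s\ge t}q_s$, where the sum includes $s=\infty$, and define
$$h_t=\frac{q_t}{S_t},\qquad u_t=\frac{h_t}{p(\mathbf y(t))},\qquad w_t=\frac{1-h_t}{1-p(\mathbf y(t))}.$$
The hypothesis gives $|\log u_t|,|\log w_t|\le2c_0\eta$. Hence $|h_t-p(\mathbf y(t))|\le C\eta$ and $\mathrm{kl}(h_t\|p(\mathbf y(t)))\le C\eta^2$.

Define measures on $\mathbb R^k$ by
$$\iota(A)=\sum_{t\le T}\mathbb E\big[S_t\,\mathrm{kl}(h_t\|p(\mathbf y(t)))\,1_{\mathbf y(t)\in A}\big],\qquad \mu=\iota+\frac{\gamma\eta^2}{2T}\nu.$$
By the chain rule for relative entropy, $\iota$ has total mass $D(q\|p)$. So $\mu$ has mass at most $(1-\gamma/2)\alpha$, and $\eta^2\nu/C\le\mu\le C\eta^2\nu$. Fix an integer $r$ with
$$\frac{1-\gamma/2}{1-\gamma/4}\cdot\frac{2^r}{2^r-1}<1. \tag{5}$$

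**Step 1: cells.** If $\Pi=\Pi_K$, take a finite tree whose leaves are the grid cells of $p$, and call all of them *regular*.

If $\Pi=\Pi_{\rm tree}(d)$, fix an integer $j$. Split at conditional medians of $\mu$, cycling $j$ times through the $k$ coordinates, as in a k-d tree. Exact medians exist by Assumption 2.4, so the $2^{jk}$ leaves have equal $\mu$-mass. Call a leaf regular if it lies within one grid cell.

At a split on coordinate $v$, a given grid cut on that coordinate crosses at most one child. Each cut therefore crosses at most a fraction $2^{-j}$ of the leaves, and the irregular leaves have total $\nu$-mass at most $C2^{-j}$. Refine these leaves by the grid, and stop there exactly when $z_1\le p(\mathbf y)$. This takes bounded depth.

In both cases, label regular cells of zero $\nu$-mass **go**. Each remaining regular cell $\ell$ is visited in only one period, and $p$ has a constant value $p_\ell$ on it.

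**Step 2: bins.** Divide $\ell$ into
$$B_\ell=\Big\lceil\frac{\Omega\,\mu(\ell)}{(1-\gamma/4)(2^r-1)L}\Big\rceil$$
equally likely bins, using a balanced tree on $z_1$. Below each bin, place a complete subtree of depth $r$.

For $\Pi_K$, inequality (5) bounds the number of leaves by $cK+O(1)$ with $c<1$. For $\Pi_{\rm tree}(d)$, it gives $B_\ell\le2^{d-jk-r}$ once $d\ge jk+r$. In either case, the tree belongs to $\Pi$ for large $\Omega$.

**Step 3: split points.** Fix $\ell$ and its period $t$. With $\phi(x)=x\log x$, define for $a,b\ge0$
$$F(a,b)=\mathbb E\Big[S_t1_{\mathbf y(t)\in\ell}\Big(a\phi(u_t)+b\phi(w_t)-(a+b)\phi\Big(\frac{au_t+bw_t}{a+b}\Big)\Big)\Big],$$
with $F(0,0)=0$. This function is continuous, nonnegative and homogeneous of degree one. It vanishes on both axes, and $F(p_\ell,1-p_\ell)=\iota(\ell)$.

We claim that if $0\le c\le F(a,b)/2$, then $(a,b)=x'+x''$ for some nonnegative vectors with $F(x')=F(x'')=c$. For $(\zeta,s)\in[0,1]^2$, put
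$$x'=(1-s)\zeta\,(a,b)+s(a,0),\qquad x''=(1-s)(1-\zeta)(a,b)+s(0,b).$$
The function $F(x')-F(x'')$ is nonpositive at $\zeta=0$ and nonnegative at $\zeta=1$. The function $2c-F(x')-F(x'')$ is nonpositive at $s=0$ and nonnegative at $s=1$. By the Poincaré–Miranda theorem, two continuous functions on the square with these signs have a common zero. This proves the claim.

Put $I_\ell=\iota(\ell)/(2^r-1)$. Give the root of the subtree the vector $(p_\ell,1-p_\ell)$. Use the claim repeatedly to divide each vector between the two children, so that a node $e$ of height $i\ge1$ has a vector $(a_e,b_e)$ with
$$F(a_e,b_e)=(2^i-1)I_\ell.$$
If $I_\ell=0$, divide the vectors evenly. In either case, $a_e,b_e>0$ at every split. At height one, give $(a_e,0)$ to a **stop** leaf and $(0,b_e)$ to a **go** leaf.

Write $P_e=a_e+b_e$ and $Q_e=a_eu_t+b_ew_t$. Both equal one at the root and are additive over children. Their sums over the **stop** leaves are $p_\ell$ and $h_t$, respectively. At a split $e$ with left child $e'$ and right child $e''$, use the split point $\theta_e=P_{e'}/P_e\in(0,1)$.

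The terms of $F$ that are linear in $(a,b)$ cancel between a node and its children. Therefore
$$\mathbb E\Big[S_t1_{\mathbf y(t)\in\ell}\,Q_e\,\mathrm{kl}\Big(\frac{Q_{e'}}{Q_e}\Big\|\theta_e\Big)\Big]=F(a_e,b_e)-F(a_{e'},b_{e'})-F(a_{e''},b_{e''})=I_\ell. \tag{6}$$

Form $r$ disjoint pools of $M=\lfloor(n-k-1)/r\rfloor$ noise variables, excluding $z_1$. Splits at level $i$ of a subtree will use pool $i$. Whichever variables are chosen, a new state entering the subtree reaches node $e$ with probability $P_e$, and so stops with probability $p_\ell$. The noise is independent across periods, so $J^{\hat\pi}=V(\lambda^p)$.

**Step 4: split variables.** We choose the variables while giving each sampled trajectory a *virtual route*. Process the periods in order and, within each period, the $r$ levels in order.

A trajectory that has not virtually stopped passes through the first two layers as usual. In an irregular leaf, it virtually stops when $z_1(t)\le h_t$. At a subtree split $e$, apply Lemma 3 with the following inputs:

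- $\mathcal A$ is the set of trajectories virtually present at $e$;
- the vectors $W$ record whether each variable in the pool is at most $\theta_e$ in period $t$;
- $a_\omega=Q_{e'}/Q_e$, evaluated on trajectory $\omega$;
- $\mathcal G$ is generated by all signal paths, all values of $z_1$, and everything used in earlier rounds.

Use the selected variable at $e$, and move trajectory $\omega$ virtually to the left when $\xi_\omega=1$.

The pool values used in a round are independent of $\mathcal G$, and different nodes in a round involve disjoint sets of trajectories. Given $\mathcal G$, the virtual moves are thus independent, and each has a law that depends only on its own trajectory's history. By induction, the virtual histories are i.i.d.

Given $Y$, a trajectory virtually visits node $e$ of a given bin with probability $S_t1_{\mathbf y(t)\in\ell}Q_e/B_\ell$, and its virtual stopping time has law $q$. By (6), the expected relative entropy sum in Lemma 3 is
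$$\Omega I_\ell/B_\ell\le(1-\gamma/4)L.$$
Since $\log(M-1)=L-O(1)$, we may take $\Gamma=\gamma L/16$. Each $Q_e/P_e$ is a weighted average of $u_t$ and $w_t$, so we may take $\rho=4c_0\eta$. Finally, take $m=\Omega\nu(\ell)/B_\ell$, which satisfies $m\rho^2=O(L)$.

**Step 5: disagreements.** By Lemma 3, the expected number of virtual moves at a node that disagree with the chosen split is at most
$$C\big(m^{3/4}\eta^{1/2}+m^{1/2}\big).$$
The values of $m$ sum to $O(\Omega)$ over all nodes. The number of nodes is $N'=O(1+\Omega\eta^2/L)$. This is $o(\Omega\eta^2)$, because $\Omega\eta^2=\min\{\Omega,KL\}\to\infty$. By Hölder's inequality, the expected total number of disagreements is at most
$$C\big(N'^{1/4}\Omega^{3/4}\eta^{1/2}+(N'\Omega)^{1/2}\big)=o(\Omega\eta).$$
Irregular leaves contribute at most $C2^{-j}\Omega\eta$ further disagreements in expectation.

A trajectory with no disagreement stops at its virtual stopping time. The virtual rewards are i.i.d. with mean $V(q)$, and $\Omega^{-1/2}=o(\eta)$. Therefore
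$$\mathbb E|\hat J^{\hat\pi}-V(q)|\le C2^{-j}\eta+o(\eta),$$
where the first term is absent for $\Pi_K$. The constant $C$ does not depend on $j$, so letting $j\to\infty$ slowly enough completes the proof. ∎

## EC.3. Proofs and additional lemmas for Section 3.3

For a randomized policy $p$ and $\kappa\in\mathbb R$, define
$$\varphi_p(\kappa)=\log\sum_t\lambda_t^pe^{\kappa g_t},\qquad \bar\varphi_p=\mathbb E\varphi_p,\qquad q^\kappa_t=\lambda_t^pe^{\kappa g_t-\varphi_p(\kappa)}.$$
Direct differentiation gives $|\varphi_p'''|\le1$ and $\bar\varphi_p''(0)=\sigma_p^2$, as well as
$$V(q^\kappa)=\bar\varphi_p'(\kappa),\qquad D(q^\kappa\|p)=\kappa V(q^\kappa)-\bar\varphi_p(\kappa).$$
Also $|\log(q^\kappa_t/\lambda^p_t)|\le|\kappa|$. We use the maximum norm on $\mathbb R^2$.

**Lemma 4.**

*(a) The map $a\mapsto\mathcal R(a)$ is continuous on $[0,\infty]$ in the Hausdorff distance.*

*(b) For $a>0$, a dense subset of $\mathcal R(a)$ arises from grid policies $p$ and rules $q$ with $D(q\|p)<a$ and $\log(q_t/\lambda^p_t)$ bounded. Grid policies with $q=\lambda^p$ give a dense subset of $\mathcal R(0)$. The supremum defining $\sigma$ may be restricted to grid policies.*

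*(c) $\Psi(a)\sim\sigma\sqrt{2a}$ as $a\downarrow0$.*

*Proof.* Replacing $p$ by $(1-\epsilon)p+\epsilon/2$ makes $D(q\|p)$ finite and increases it by at most $-T\log(1-\epsilon)$. On policies with values in $[\epsilon/2,1-\epsilon/2]$, the map $p\mapsto D(q\|p)$ is continuous in $L^1(\nu)$, and grid policies are dense. The quantities $V(\lambda^p)$ and $\sigma_p$ are continuous in $L^1(\nu)$ without any restriction.

Next, replacing $q$ by $(1-\epsilon')q+\epsilon'\lambda^p$ changes $V(q)$ by at most $\epsilon'$ and multiplies $D$ by at most $1-\epsilon'$. For a grid policy, it also makes $\log(q_t/\lambda_t^p)$ bounded. These facts prove (b).

The mixing argument also proves continuity on $(0,\infty)$. Continuity at $\infty$ follows from (b) and compactness. Continuity at zero follows from Pinsker's inequality, $|V(q)-V(\lambda^p)|\le\sqrt{D(q\|p)/2}$. This proves (a).

For (c), the Gibbs variational inequality gives $\kappa V(q)\le\bar\varphi_p(\kappa)+D(q\|p)$. Taylor expansion with $\kappa=\pm\sqrt{2a}/\sigma$ yields $\Psi(a)\le\sigma\sqrt{2a}+O(a)$. In the other direction, suppose $\sigma_p>0$ and take $\kappa=(1-\epsilon)\sqrt{2a}/\sigma_p$. Then
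$$D(q^\kappa\|p)\sim(1-\epsilon)^2a,\qquad V(q^\kappa)-V(\lambda^p)\sim(1-\epsilon)\sigma_p\sqrt{2a}.$$
Let $\epsilon\to0$ and $\sigma_p\to\sigma$. ∎

For a tree $\pi$, let $p_\pi(\mathbf y)$ be its probability of stopping when the signal is $\mathbf y$. Given $Y$, its stopping time has law $\lambda^{p_\pi}$. We abbreviate $\varphi_{p_\pi}$ to $\varphi_\pi$, so that $J^\pi=\bar\varphi_\pi'(0)$.

**Lemma 5.** *Let $F_\pi$ be $\varphi_\pi'(0)$, $\varphi_\pi''(0)$, or $\varphi_\pi(\kappa)$ for a fixed $\kappa$. Then, uniformly in $n$,*
$$\mathbb E\sup_{\pi\in\Pi_K}|(\hat{\mathbb E}-\mathbb E)F_\pi|=O\big(\sqrt{K/\Omega}\big).$$

*Proof.* We first show that every $p_\pi$ arises from a tree with at most $K$ splits on $(\mathbf y,z_1)$ alone. The region of a node of $\pi$ is a signal box times a noise box. Assign to the node a subinterval of $(0,1]$ whose length is the volume of its noise box. At a signal split, both children inherit the interval. At a noise split, they divide it. Replacing each noise split by the corresponding split on $z_1$ preserves $p_\pi$.

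Apply Theorem 1(i) in dimension $k+1$, appending periods if $T<3$. Then average over the noise using Jensen's inequality. This gives the stated bound for $\sum_t\lambda_t^{p_\pi}\tilde g_t$, where $\tilde g$ is any of
$$g,\qquad g^2,\qquad \frac{e^{\kappa g}-1}{e^\kappa-1}\quad(\kappa\ne0).$$

By symmetrization and contraction (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12), composing a bounded class with a fixed Lipschitz function increases its expected uniform deviation by at most a constant factor, plus $O(\Omega^{-1/2})$. The maps $x\mapsto x^2$ and $x\mapsto\log(1+(e^\kappa-1)x)$ are Lipschitz on $[0,1]$, so the lemma follows. ∎

### Proof of Theorem 2

It suffices to prove convergence in probability along any subsequence on which $\alpha\to a\in[0,\infty]$. Indeed, changing one trajectory changes the distance in (ii) by at most $1/\Omega$. McDiarmid's inequality and the Borel–Cantelli lemma then give almost sure convergence in (ii).

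For every fixed tree and every deterministic $\kappa$, conditioning on the signal paths gives
$$\mathbb E\exp\big(\Omega[\kappa\hat J^\pi-\hat{\mathbb E}\varphi_\pi(\kappa)]\big)=1.$$
Apply Markov's inequality at level $\log N+\sqrt{KL}$ in the exponent, and take a union bound. By (2), with probability tending to one, all representatives satisfy
$$\kappa\hat J^\pi\le\hat{\mathbb E}\varphi_\pi(\kappa)+(1+o(1))\alpha. \tag{7}$$

**Part (ii).** By Lemma 4(a), we may replace $\mathcal R(\alpha)$ by $\mathcal R(a)$. Lemma 4(b) and Proposition 1 show that each point of $\mathcal R(a)$ is approached by a pair $(J^\pi,\hat J^\pi)$ with $\pi\in\Pi$. Compactness makes this uniform. It remains to show that every such pair is close to $\mathcal R(a)$.

Suppose $a=\infty$. Then $(J^\pi,v)\in\mathcal R(\infty)$ for every $v\in[0,J^\dagger]$, while $\hat J^\pi\le\hat{\mathbb E}\max_tg_t\to J^\dagger$. This settles the case.

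Suppose $a<\infty$, so that $K/\Omega\to0$. By Lemma 2, it suffices to treat the representatives. Fix $\epsilon>0$ and put $a'=a+2\epsilon$. Apply (7) and Lemma 5 on a finite $\epsilon$-net of $[-1/\epsilon,1/\epsilon]$. The map $\kappa\mapsto\kappa\hat J^\pi-\bar\varphi_\pi(\kappa)$ is 1-Lipschitz. Hence, with probability tending to one, all representatives satisfy
$$\kappa\hat J^\pi-\bar\varphi_\pi(\kappa)\le a'\qquad\text{for all }|\kappa|\le1/\epsilon.$$

Assume $\hat J^\pi\ge J^\pi$; the other case is the same with negative $\kappa$. If $V(q^\kappa)=\hat J^\pi$ for some $\kappa\in[0,1/\epsilon]$, then $D(q^\kappa\|p_\pi)\le a'$, and the pair lies in $\mathcal R(a')$. Otherwise, continuity gives $V(q^\kappa)<\hat J^\pi$ at $\kappa=1/\epsilon$, and
$$0\le D(q^\kappa\|p_\pi)\le a'-\kappa\big(\hat J^\pi-V(q^\kappa)\big).$$
The pair is then within $\epsilon a'$ of $\mathcal R(a')$. Let $\epsilon\to0$ and use Lemma 4(a).

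**Part (i).** If $a>0$, the claim follows from (ii), because $\Psi(a)>0$.

Let $a=0$, and take $\kappa=\pm\sqrt{2\alpha}/\sigma$ in (7). By Taylor's theorem,
$$\varphi_\pi(\kappa)\le\kappa\varphi_\pi'(0)+\tfrac12\kappa^2\varphi_\pi''(0)+|\kappa|^3.$$
Since $K/\Omega=\alpha/L$, Lemma 5 gives, uniformly in $\pi$,
$$\hat{\mathbb E}\varphi_\pi'(0)=J^\pi+o_P(\sqrt\alpha),\qquad \hat{\mathbb E}\varphi_\pi''(0)\le\sigma^2+o_P(1).$$
All representatives therefore satisfy
$$|\hat J^\pi-J^\pi|\le\frac{|\kappa|\sigma^2}2+\frac\alpha{|\kappa|}+o_P(\sqrt\alpha)=\sigma\sqrt{2\alpha}+o_P(\sqrt\alpha).$$
Lemma 2 gives $R=o_P(\sqrt\alpha)$, so the same bound holds for $\Delta$.

For the lower bound, take a grid policy $p$ with $\sigma_p>0$, and put $\kappa=(1-\epsilon)\sqrt{2\alpha}/\sigma_p$. The expansions in the proof of Lemma 4(c) show that Proposition 1 applies to $q^\kappa$. It gives
$$\Delta\ge(1-\epsilon)\sigma_p\sqrt{2\alpha}-o_P(\sqrt\alpha).$$
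Lemma 4(b) and (c) complete the proof. ∎

### Proof of Corollary 2

The first claim follows from Theorem 2(ii). The function $\Phi$ is continuous and nondecreasing on $[0,\infty]$, with $\Phi(0)=J^*$.

Let $q^\dagger$ be a rule that selects a maximizer of $g_t$. For any $p$, put $p'=(1-\epsilon)p+\epsilon/2$ and $q=(1-\epsilon)\lambda^p+\epsilon q^\dagger$. By convexity,
$$D(q\|p')\le-T\log(1-\epsilon)+\epsilon T\log(2/\epsilon).$$
The right side does not depend on $p$ and tends to zero with $\epsilon$. Thus every $a>0$ satisfies $\Phi(a)\ge(1-\epsilon)J^*+\epsilon J^\dagger$ for some $\epsilon>0$. This proves the second claim.

For the third, recall that the state reveals the period. We can therefore minimize $D(q\|p)$ separately at each state. The minimizer is $p=a_t/(a_t+b_t)$, where
$$a_t=\mathbb E[q_t\mid\mathbf y(t)],\qquad b_t=\mathbb E\Big[\sum_{s>t}q_s\,\Big|\,\mathbf y(t)\Big],$$
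and its value is arbitrary where $a_t+b_t=0$. With $\mathcal H$ as in Section 5,
$$\min_pD(q\|p)=\mathbb E\sum_t\phi(q_t)+\sum_{t\le T}\mathbb E\,\mathcal H(a_t,b_t). \tag{8}$$

This expression is continuous under $L^1$ convergence of $q$. If the maximizer of $g_t$ is almost surely unique, then $V(q)\to J^\dagger$ forces $q\to q^\dagger$ in $L^1$. Hence $\Phi(a)=J^\dagger$ if and only if $a\ge\alpha^\dagger$. The third claim now follows from the continuity and monotonicity of $\Phi$. ∎
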